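# ON THE LIMIT DISTRIBUTION OF THE REGRET OF THE KERNEL ESTIMATOR IN THE CONVOLUTION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regret of the kernel estimator of the posterior mean of a signal observed in normal noise. The observations have regular light tails (bounded, normal and Laplace signals are included), the kernel is positive with logarithmic derivative of order $|u|^{\alpha-1}$, $\alpha\ge1$, and the bandwidth lies between $n^{-1+\varepsilon}$ and $n^{-\varepsilon}$. Unless the estimator is strongly oversmoothed, the limit law is normal for $\alpha<5/4$. For $\alpha>5/4$ it is a non-normal law generated by the extreme observations. For the normal kernel and a bounded signal, the least regret over all bandwidths has exact order $(n\ln n)^{-1/2}$, and its limit law is found.

2020 *Mathematics Subject Classification.* 62G07, 62G20, 62C12, 60G70.

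*Key words and phrases.* Empirical Bayes, regret, kernel estimator, square deviation, extreme observations.

**1.** Let $X,X_1,\dots,X_n$ be independent copies of $Y+Z$, where $Z$ is standard normal and the signal $Y$ is independent of $Z$ and has an unknown distribution. Let $f$ be the density of $X$ and $g=f'/f$. Then $E(Y|X=x)=x+g(x)$ ([1], [2]). E. Nadaraya [3] proposed the estimator

$$g_n(x)=\frac{f_n'(x)}{f_n(x)},\qquad f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).$$

When the rule $x+g_n(x)$ is applied to a new observation, its conditional mean square error exceeds that of the Bayes rule by the *regret*

$$R_n=\int\big(g_n(x)-g(x)\big)^2f(x)\,dx.$$

R. Absava and E. Nadaraya [4], continuing the line of [5] and [6], proved a central limit theorem for the square deviation of a general class of ratio estimators. The estimator $g_n$ is their case *R*–3, with $\lambda=1/h$. Their Theorem 8.2 concerns $\int(g_n-g)^2f_n^2r\,dx$, where $r$ is bounded and integrable. The factor $f_n^2$ cancels the denominator, and the limit is normal whether the tails of $K$ are light or heavy. The regret corresponds to the weight $r=f/f_n^2$, which is random and very large where observations are scarce. We ask whether the normal law survives when the denominator is restored.

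In later work the denominator is usually bounded below or the ratio is truncated. This is done by C.-H. Zhang [7], by L. Brown and E. Greenshtein [8], and, for the estimation of $f'/f$ in general, by A. Wibisono, Y. Wu and K. Y. Yang [9]. Rules that exploit the mixture structure of $f$ have almost parametric regret [10]. For bounded signals its minimax order is $n^{-1}(\ln n/\ln\ln n)^2$ ([11], [12]). These results bound the mean regret, and we know of no limit law for $R_n$.

The closest precedent concerns another loss. P. Hall [13] showed that the Kullback–Leibler risk of $f_n$ depends on the interplay of the tails of $K$ and $f$. M. Broniatowski, P. Deheuvels and L. Devroye [14] related the consistency of likelihood cross-validation to the extreme observations.

We work under conditions 1°–3° below, in which $-K'(u)/K(u)\sim c_0u^{\alpha-1}$. The answer has two critical exponents.

- Unless the bias produces the leading random term, the limit of $R_n$ is normal for $\alpha<5/4$ and non-normal for $\alpha>5/4$ (Theorem 2.1).
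- For $\alpha\le3/2$ the regret is equivalent to its mean. For $\alpha>3/2$ the extreme observations contribute more than the usual variance term (Theorem 3.1).

Thus for the normal kernel and a bounded signal no bandwidth, even one chosen with knowledge of $f$, gives a regret of smaller order than $(n\ln n)^{-1/2}$ (Theorem 4.1). The logistic kernel gives $n^{-4/7}(\ln n)^{2/7}$. We do not find the limit law in the borderline cases: $\alpha=5/4$ without oversmoothing, and the bandwidths at the transition to oversmoothing.

The exponents have a simple origin. In a wide gap of the sample, $|g_n|$ is close to $c_0h^{-\alpha}d^{\alpha-1}$, where $d$ is the distance to the nearest observation. The $k$-th gap from the end therefore contributes in proportion to $k^{2-2\alpha}$. The means of these contributions are summable for $\alpha>3/2$, and their variances for $\alpha>5/4$.

**2.** We impose three conditions.

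1°. $g(x)\sim-\kappa|x|^{\gamma-1}\operatorname{sgn}x$ as $|x|\to\infty$, where $\kappa>0$ and $1\le\gamma\le2$.

2°. $K$ is an even, positive, continuously differentiable probability density, and $\psi=-K'/K$ satisfies $\psi(u)\sim c_0u^{\alpha-1}$ as $u\to+\infty$, where $c_0>0$ and $\alpha\ge1$.

3°. $n^{-1+\varepsilon}\le h\le n^{-\varepsilon}$ for some $\varepsilon>0$.

Condition 1° holds for every bounded $Y$ ($\gamma=2$, $\kappa=1$), for normal $Y$ ($\gamma=2$), and for Laplace $Y$ ($\gamma=1$).

**Notation.** Let $\|\cdot\|$ be the norm of $L_2(\mathbb R)$. Put

$$b=\Big(\frac\gamma\kappa\ln n\Big)^{1/\gamma},\qquad b_1=\Big(\frac\gamma\kappa\ln(nh)\Big)^{1/\gamma},\qquad a=\frac{b^{1-\gamma}}\kappa,$$

$$\mu=\int u^2K(u)\,du,\qquad \beta=\frac\mu2\Big(\frac{f''}f\Big)',\qquad \Lambda=\int\beta^2f,\qquad v^2=4\int\frac{((\beta f)')^2}f,$$

$$K_1=K'*K',\qquad \sigma_n^2=\frac{4b_1\|K_1\|^2}{n^2h^5},\qquad \tau_n=\frac{a^{2\alpha-2}}{nh^{2\alpha}}.$$

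Note that $b_1\asymp b$ and $b/a=\gamma\ln n$. The constants $\Lambda$ and $v$ are finite by (2.2) below. They are positive because $f''/f$ cannot be constant and $\beta f\to0$ at infinity.

Let $\Pi$ be the Poisson process on the line with intensity $e^{-t}dt$, and let $\rho(t)$ be the distance from $t$ to $\Pi$. Put

$$\Xi_T=\int_{-T}^\infty\rho(t)^{2\alpha-2}e^{-t}\,dt.\tag{2.1}$$

A prime on $\Pi$, or on a functional of $\Pi$, marks an independent copy.

**Theorem 2.1.** *Let conditions* 1°–3° *hold.*

a) *If $\alpha<5/4$ and $h^2n^{-1/2}=o(\sigma_n)$, then*
$$\sigma_n^{-1}(R_n-ER_n)\xrightarrow dN(0,1).$$

b) *If $\alpha>5/4$, then $\Xi_T-E\Xi_T$ converges in mean square, as $T\to\infty$, to a variable $\Theta$, and $\Theta+\Theta'$ is neither normal nor degenerate. If, in addition, $h^2n^{-1/2}=o(\tau_n)$, then*
$$\tau_n^{-1}(R_n-ER_n)\xrightarrow dc_0^2(\Theta+\Theta').$$

c) *If $\sigma_n+\tau_n=o(h^2n^{-1/2})$, then for every $\alpha\ge1$*
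$$\sqrt n\,h^{-2}(R_n-ER_n)\xrightarrow dN(0,v^2).$$

We prepare the proof by dividing the line into three zones. Below, $C$ and $c$ are positive constants that do not depend on $n$ or $T$, and $n$ is sufficiently large for the given $T$. We write $p(x)$ for a function $C(1+|x|)^C$ and $k(u)$ for a function $Ce^{-c|u|}$. These may change from line to line. By 2°, $K+|K'|\le k$.

The ratio $f^{(j)}(x)/f(x)$ is the conditional mean of a polynomial in $Z$ of degree $j$. Also $E(e^{Z^2/2}|X=x)=(\sqrt{2\pi}f(x))^{-1}\le e^{C(1+x^2)}$. As in [10], Jensen's inequality gives

$$|f^{(j)}(x)|\le C(1+|x|)^jf(x),\qquad j\le5.\tag{2.2}$$

By 1°, $|g|\le C/a$ on $[-3b,3b]$ and $f\ge e^{-Cb/a}$ on $[-2b,2b]$. Treating $|z-x|\le b$ and $|z-x|>b$ separately, we get

$$f(z)\le f(x)e^{C|z-x|/a},\qquad |x|\le2b,\quad z\in\mathbb R.\tag{2.3}$$

Define $x_-<0<x_+$ by $naf(x_\pm)=1$. Then $x_\pm\sim\pm b$, and by 1°

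$$naf(x_\pm\pm at)\to e^{-t}\ \text{ locally uniformly},\qquad naf(x_\pm\pm at)\le e^{-t/2}\quad(t\ge0).\tag{2.4}$$

Let $d(x)=\min_i|x-X_i|$. For all $x$ and all $t>0$,

$$P\{d(x)>t\}\le e^{-cnf(x)t}.\tag{2.5}$$

To see this, let $x\ge0$. If $t\le x+1$, then $f\ge cf(x)$ on $[x-t,x]$. If $t>x+1$, then
$$-\ln P\{|X-x|>t\}\ge c(t-x)\ge \frac{ct}{1+x}\ge cf(x)t.$$
The case $x<0$ is symmetric.

Put
$$N=N(x)=nhf(x),\qquad s(x)=h\max(1,N^{-1}),\qquad L=(\ln n)^{1-1/\alpha}.$$
The *dense zone* is the interval $G=\{N\ge1\}$. The *outer zone* is $O_T=\mathbb R\setminus[x_-+aT,\,x_+-aT]$. The rest of the line is the *sparse zone* $S_T$. On $G\cup S_T$ we have $|x|\le2b$ and $s\le2ae^{-T}$.

At the points of $G\cup S_T$ where $N\le\sqrt{nh}$ we have $|g|\asymp1/a$, so that $|dx|\asymp a\,dN/N$. Hence, with $N_T=e^Th/(2a)$,

$$|G|\sim2b_1,\qquad\int_GN^{-1/2}dx\le Ca,\qquad\int_{S_T}N^\theta dx\le Ca\int_{N_T}^1y^{\theta-1}dy.\tag{2.6}$$

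We write $\xi(x)=(g_n(x)-g(x))^2$ and $R(J)=\int_J\xi f\,dx$. A superscript minus means that $X_n$ is deleted. The $L_q$-norm of a random variable is $\|\cdot\|_q$, and $\|\cdot\|_{q,z}$ is this norm conditionally on $X_n=z$. Only finitely many values of $q$ will be used.

**Lemma 2.1.** *Put $u_i=(x-X_i)/h$, $D=d(x)/h$ and $\bar\psi=-hg_n(x)$.*

a) *For every sample and every $h>0$, $|\bar\psi|\le C(L+D^{\alpha-1})$.*

b) *Suppose that $D\ge\ln^3n$ and that $|u_i|\ge D+\ln^2n$ for all observations on one side of $x$. Then $|\bar\psi|=c_0D^{\alpha-1}(1+o(1))$, where $o(1)$ is bounded by a null sequence that does not depend on $x$, $h$ or the sample.*

c) *For $|x|\le2b$, with $m_0(x)=Ch^{-2}(L+N^{1-\alpha})^2$,*
$$\|\xi(x)\|_q\le m_0(x),\qquad\|\xi(x)-\xi^-(x)\|_{q,z}\le m_0(x)e^{-c|x-z|/s(x)}.$$

*Proof.* We have $\bar\psi=\sum w_i\psi(u_i)$ with $w_i=K(u_i)/\sum_jK(u_j)$. By 2°, the function $V=-\ln K$ satisfies $c|u|^\alpha-C\le V(u)\le C(1+|u|^\alpha)$. Moreover,

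$$\sum w_iV(u_i)=-\sum w_i\ln w_i-\ln\sum K(u_j)\le\ln n+V(D).$$

Thus $\sum w_i|u_i|^\alpha\le C(\ln n+D^\alpha)$, and a) follows from Jensen's inequality.

Condition 2° also gives

$$\min\Big(1,\frac{K(u)}{K(D)}\Big)\big(1+|\psi(u)|\big)^j\le C(1+D)^{j(\alpha-1)}e^{-c(|u|-D)_+},\qquad j=0,1,2.\tag{2.7}$$

Therefore the observations with $|u_i|\ge D+\ln^2n$ have total weight $o(1)$ and contribute $o(D^{\alpha-1})$ to $\bar\psi$. In b) the other observations all lie on one side of $x$, and for them $|\psi(u_i)|\sim c_0D^{\alpha-1}$. This proves b).

The first bound in c) follows from a), (2.5) and $h|g|\le1$. For the second, let $u=(x-z)/h$. Then $\bar\psi-\bar\psi^-=w_n(\psi(u)-\bar\psi^-)$, where $w_n\le\min(1,K(u)/K(D^-))$. By a) and (2.7),

$$|\xi-\xi^-|\le Ch^{-2}\big(L+(D^-)^{\alpha-1}\big)^2e^{-c(|u|-D^-)_+}.$$

On $\{D^-\le|u|/2\}$ the last factor is at most $e^{-c|x-z|/s}$. By (2.5), the complementary event has probability at most $e^{-c|x-z|/s}$. Hölder's inequality completes the proof. □

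The next lemma is a variance bound of the kind customary in stochastic geometry. It rests on the Efron–Stein inequality ([15], Theorem 3.1): if $F$ is a symmetric function of the sample and $F^-$ does not depend on $X_n$, then $\operatorname{Var}F\le nE(F-F^-)^2$.

**Lemma 2.2.** *Let $J\subset G\cup S_T$. Let $\zeta(x)$ be symmetric in the observations, and suppose that*
$$\|\zeta(x)-\zeta^-(x)\|_{2,z}\le m(x)e^{-c|x-z|/s(x)},\qquad x\in J.$$
*If $T\ge T_0(c)$, then*
$$\operatorname{Var}\int_J\zeta f\,dx\le Cn\int_Jm^2s^2f^3dx.$$

*Proof.* Put $e(x,z)=e^{-c|x-z|/s(x)}$. By the Efron–Stein, Minkowski and Cauchy inequalities, the variance is at most

$$n\int f(z)\Big(\int_J\frac{e(x,z)}{s(x)}dx\Big)\Big(\int_Jm^2sf^2e(x,z)\,dx\Big)dz.$$

The first inner integral is bounded. Indeed, $s(x)\asymp s(z)$ for $|x-z|\le a$, while for $|x-z|>a$ its integrand is at most $Ca|x-z|^{-2}$. If $T$ is large, then $s/a$ is small, and (2.3) gives $\int e(x,z)f(z)dz\le Cs(x)f(x)$. □

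From now on $T\ge T_0$. Lemmas 2.1 and 2.2 and the bound (2.6) give, for every $J\subset S_T$,

$$ER(J)\le\frac C{nh^3}\int_J(L^2N+N^{3-2\alpha})dx\le\frac{Ca}{nh^3}\Big(L^2+\int_{N_T}^1y^{2-2\alpha}dy\Big),\tag{2.8}$$

$$\operatorname{Var}R(J)\le\frac{Ca}{n^2h^5}\Big(L^4+\int_{N_T}^1y^{4-4\alpha}dy\Big).\tag{2.9}$$

In the dense zone the regret is close to the statistic of [4] with the weight $r=I_G/f$.

**Lemma 2.3.** *We have*

$$ER(G)=\Big(\Lambda h^4+\frac{2b_1\|K'\|^2}{nh^3}\Big)(1+o(1))+O\Big(\frac{aL^2}{nh^3}\Big),\tag{2.10}$$

$$R(G)-ER(G)=h^2n^{-1/2}U_n+\sigma_nW_n+\Delta_n.\tag{2.11}$$

*Here $U_n\xrightarrow dN(0,v^2)$ and $W_n\xrightarrow dN(0,1)$, the second moments of $U_n$ and $W_n$ are bounded, and*
$$E\Delta_n^2\le C\Big(\frac{h^6}n+\frac{aL^4}{n^2h^5}\Big).$$

*Proof.* For $x\in G$ put

$$A=\frac{f_n'-gf_n}f=\frac1N\sum_i\big[h^{-1}K'(u_i)-g(x)K(u_i)\big],\qquad B=\frac{f_n}f-1.$$

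Then $\xi=A^2(1+B)^{-2}$. Taylor's formula, (2.2) and (2.3) give
$$Ef_n^{(j)}=f^{(j)}+\tfrac12\mu h^2f^{(j+2)}+O(h^3pf),\qquad j\le2.$$
Consequently

$$EA=h^2\beta+O(h^3p),\qquad(f\,EA)'=h^2(\beta f)'+O(h^3pf),\qquad EB=O(h^2p).\tag{2.12}$$

By (2.3), $Ek(u_i)\le Chf(x)$, and $\operatorname{Var}A\sim\|K'\|^2h^{-2}N^{-1}$ uniformly on $G$. Bernstein's inequality yields

$$\|A\|_q\le C\eta_1,\qquad\|B\|_q\le C\eta_0,\qquad P\{B<-\tfrac12\}\le e^{-cN},\tag{2.13}$$

where $\eta_1=h^{-1}N^{-1/2}+h^2p$ and $\eta_0=N^{-1/2}+h^2p$. The same bounds hold for $A^-$ and $B^-$, which are obtained by omitting the last summand.

*Removal of the denominator.* Let $\Phi=\xi-A^2$. On $\{B\ge-1/2\}$ we have $|\Phi|\le CA^2|B|$. On the complement we use (2.13) and Lemma 2.1 c). This gives

$$E|\Phi|\le C\eta_1^2\eta_0+Ch^{-2}L^2e^{-cN}.$$

By (2.6), $\int_GE|\Phi|f\,dx=o(h^4)+O(aL^2/(nh^3))$. Together with the expressions for $EA$ and $\operatorname{Var}A$, this proves (2.10).

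Inserting $X_n=z$ changes $A$ by at most $k(u)/(hN)$ and increases $B$ by at most $k(u)/N$, where $u=(x-z)/h$. On $\{B^-\ge-1/2\}$ we apply the mean value theorem to $A^2((1+B)^{-2}-1)$. On the complement we again use (2.13) and Lemma 2.1 c). Since $\eta_1\le\eta_0/h$, we obtain

$$\|\Phi-\Phi^-\|_{2,z}\le\Big(\frac{\eta_1\eta_0}{hN}+\frac{L^2e^{-cN}}{h^2}\Big)k(u)\le\Big(\frac{L^2}{h^2N^2}+\frac p{N^{3/2}}+\frac{h^3p}N\Big)k(u).$$

By Lemma 2.2 and (2.6),

$$\operatorname{Var}\int_G\Phi f\,dx\le C\int_G\Big[\frac{L^4N^{-1}+h^4p}{n^2h^5}+\frac{h^6pf}n\Big]dx\le C\Big(\frac{aL^4}{n^2h^5}+\frac{h^6}n\Big).$$

So the centered integral of $\Phi$ may be included in $\Delta_n$.

*Expansion of the quadratic form.* Write $A=n^{-1}\sum_iQ_0(x,X_i)$, so that
$$|Q_0(x,y)|\le h^{-2}f(x)^{-1}k\big((x-y)/h\big).$$
Put $Q=Q_0-EA$, $H(y,z)=\int_GQ(x,y)Q(x,z)f(x)dx$ and $H_{ij}=H(X_i,X_j)$. Then $\int_GA^2f\,dx$, after centering, equals

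$$\frac2n\sum_i\big(\ell(X_i)-E\ell(X)\big)+\frac2{n^2}\sum_{i<j}H_{ij}+\frac1{n^2}\sum_i(H_{ii}-EH_{ii}),\tag{2.14}$$

where $\ell(y)=\int_GEA(x)\,Q_0(x,y)f(x)dx$.

Let $H_0$ be defined like $H$, with $Q_0$ in place of $Q$. Then $H(y,y)\le2H_0(y,y)+Ch^4$, and $H$ is the doubly centered version of $H_0$. Hölder's inequality, the bound $Ek(u_i)\le Chf(x)$ and (2.6) give

$$EH_{11}^2\le Ch^{-6}\int_G\frac{dx}f\le Cnh^{-5}a,\qquad EH_{12}^4\le Ch^{-11}\int_G\frac{dx}{f^2}\le Cn^2h^{-9}a.\tag{2.15}$$

The last sum in (2.14) thus has variance at most $Ca/(n^2h^5)$, and we include it in $\Delta_n$.

*The linear term.* Let $K_h(x)=h^{-1}K(x/h)$. Integration by parts gives

$$\ell(y)=\big[EA(x)K_h(x-y)\big]_{\partial G}-\int_G\frac{(f\,EA)'}f(x)\,K_h(x-y)\,dx.$$

Since $f=1/(nh)$ on $\partial G$, the boundary term contributes a variance of at most $h^2p(b)/n^2$ to (2.14). We include it in $\Delta_n$.

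By Jensen's inequality and (2.3), the operators $\varphi\mapsto\int_G\varphi(x)K_h(x-\cdot)dx$ are uniformly bounded in $L_2(f)$. They converge to the identity on continuous compactly supported functions, hence strongly. By (2.12), the remaining part of $h^{-2}\ell$ therefore converges in $L_2(f)$ to $-(\beta f)'/f$. This yields the term $h^2n^{-1/2}U_n$ with the stated properties.

*The degenerate term.* Let $\mathcal C$ be the covariance operator of the random element $Q(\cdot,X)\sqrt f$ of $L_2(G)$. By (2.3) and the bound $|g|\le C/a$, its kernel is

$$h^{-3}\big[-K_1(t)+O(h/a)k(t)\big]-EA(x)\,EA(x')\sqrt{f(x)f(x')},\qquad t=\frac{x-x'}h.$$

The last term is an operator of rank one and norm $O(h^4)$. It follows that

$$\|\mathcal C\|_{\rm op}\le Ch^{-2},\qquad EH_{12}^2=\operatorname{tr}\mathcal C^2\sim2b_1h^{-5}\|K_1\|^2.$$

So the middle term of (2.14) has variance $\sigma_n^2(1+o(1))$. By P. de Jong's theorem ([16], Proposition 3.2), it is asymptotically normal provided that

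$$n^{-2}EH_{12}^4+n^{-1}EH_{12}^2H_{13}^2+EH_{12}H_{23}H_{34}H_{41}=o\big((EH_{12}^2)^2\big).$$

We have $E(H_{12}^2|X_1)\le\|\mathcal C\|_{\rm op}H_{11}$. The last expectation on the left equals $\operatorname{tr}\mathcal C^4\le\|\mathcal C\|_{\rm op}^2\operatorname{tr}\mathcal C^2$. In view of (2.15), the left-hand side is $O(bh^{-9})$, whereas $(EH_{12}^2)^2\asymp b^2h^{-10}$. □

We turn to the outer zone. By (2.4) and the Poisson limit theorem for samples ([17], Proposition 3.21), the point processes $\{(X_i-x_+)/a\}$ and $\{(x_--X_i)/a\}$ converge jointly to $\Pi$ and $\Pi'$. Using Skorokhod's theorem, we realize the samples on one probability space so that, for each $j$, the $j$-th largest point of each process converges almost surely.

**Lemma 2.4.** *For fixed $T$ and $q$,*

$$\|R(O_T)\|_q\le C_T\Big(\tau_n+\frac{L^2}{nh^2}\Big).\tag{2.16}$$

*If $\alpha>1$, then almost surely, and uniformly in $0<h\le n^{-\varepsilon}$,*

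$$\tau_n^{-1}R(O_T)\to c_0^2(\Xi_T+\Xi_T').\tag{2.17}$$

*Under* 3° *the moments converge as well.*

*Proof.* It suffices to consider $x=x_++at$ with $t>-T$. We have $d(x)\le a|t|+d(x_+)$ and $|g(x)|\le Cb(1+|t|)$. By Lemma 2.1 a),

$$\xi(x)\le C\big(n\tau_n+h^{-2}L^2\big)\big(1+|t|+d(x_+)/a\big)^{2\alpha}.\tag{2.18}$$

By (2.5), $d(x_+)/a$ has bounded moments. By (2.4), $f(x)dx\le C_Tn^{-1}e^{-t/2}dt$. This proves (2.16).

Let $\alpha>1$, so that $h^{-2}L^2=o(n\tau_n)$. Suppose that $t$ is neither a point of $\Pi$ nor the midpoint of two neighboring points. Then $D\sim a\rho(t)/h$, and the distances from $x$ to the nearest observations on its two sides differ by a quantity of order at least $a$. By Lemma 2.1 b),
$$\xi(x)/(n\tau_n)\to c_0^2\rho(t)^{2\alpha-2}$$
along every sequence $h\le n^{-\varepsilon}$. Dominated convergence, justified by (2.18), gives (2.17). The moments converge by (2.16). □

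*Proof of Theorem* 2.1. We have $R_n=R(G)+R(S_T)+R(O_T)$.

If $\alpha\le5/4$, then $L^4\le(\ln n)^{4/5}$, and so $aL^4=o(b)$. By (2.9), $\operatorname{Var}R(S_T)$ is $o(\sigma_n^2)$ for $\alpha<5/4$ and $O(\sigma_n^2)$ for $\alpha=5/4$. For $\alpha<5/4$ the right-hand side of (2.16) is also $o(\sigma_n)$. Statement a) now follows from (2.11).

If $\alpha>5/4$, then by 3° both $\sigma_n^2$ and $aL^4/(n^2h^5)$ are $o(\tau_n^2)$, and (2.9) gives

$$\limsup_{n\to\infty}\tau_n^{-2}\operatorname{Var}R(J)\le Ce^{-(4\alpha-5)T},\qquad J\subset S_T.\tag{2.19}$$

Thus, for every $\alpha$, all terms other than $h^2n^{-1/2}U_n$ have standard deviation $O(\sigma_n+\tau_n)+o(h^2n^{-1/2})$. This proves c), and also shows that

$$\operatorname{Var}R_n=O\big(h^4/n+\sigma_n^2+\tau_n^2\big).\tag{2.20}$$

To prove b), take $J=O_{T_1}\setminus O_T$ in (2.19), where $T_1>T$. By Lemma 2.4,
$$\operatorname{Var}(\Xi_{T_1}-\Xi_T)\le Ce^{-(4\alpha-5)T}.$$
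Hence $\Theta$ exists. Under the bandwidth condition of b), $\operatorname{Var}R(G)=o(\tau_n^2)$. Apply (2.17) and (2.19), letting first $n$ and then $T$ tend to infinity. On our probability space this gives

$$\tau_n^{-1}(R_n-ER_n)\xrightarrow Pc_0^2(\Theta+\Theta').\tag{2.21}$$

It remains to show that the limit is not normal. Let $\mathcal A_T$ be the event that $\Pi$ has no points in $(-T-1,\infty)$. Its probability is $\exp(-e^{T+1})$, and on it $\Xi_T\ge e^T$.

Conditioning on $\mathcal A_T$ amounts to deleting points, which can only increase $\rho$. Therefore $E(\Xi_{T_1}-\Xi_T|\mathcal A_T)\ge E(\Xi_{T_1}-\Xi_T)$. Also $E\Xi_T=o(e^T)$, because $E\rho(t)^{2\alpha-2}\to0$ as $t\to-\infty$. Hence

$$E(\Theta+\Theta'|\mathcal A_T)\ge e^T-E\Xi_T\sim e^T.$$

For a centered normal or degenerate variable, this conditional mean would be $O\big(\sqrt{-\ln P(\mathcal A_T)}\big)=O(e^{T/2})$. □

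**3. Mean regret.** Put $\Xi=\lim_{T\to\infty}\Xi_T$. Since $P\{\rho(t)>y\}=\exp(-2e^{-t}\sinh y)$, Fubini's theorem gives, for $\alpha>3/2$,

$$E\Xi=\int_0^\infty\frac{(2\alpha-2)y^{2\alpha-3}}{2\sinh y}\,dy=(1-2^{2-2\alpha})\,\Gamma(2\alpha-1)\,\zeta(2\alpha-2),\tag{3.1}$$

where $\zeta$ is the Riemann zeta function. In this case $\Theta=\Xi-E\Xi$.

**Theorem 3.1.** *Let conditions* 1°–3° *hold. Then*

$$ER_n\sim\Lambda h^4+\begin{cases}2b_1\|K'\|^2/(nh^3),&\alpha<3/2,\\[2pt]\big(2b_1\|K'\|^2+c_0^2(b-b_1)\big)/(nh^3),&\alpha=3/2,\\[2pt]2c_0^2\,\tau_n\,E\Xi,&\alpha>3/2.\end{cases}$$

*If $\alpha\le3/2$, then $R_n/ER_n\xrightarrow P1$. If $\alpha>3/2$ and $h^4=O(\tau_n)$, then*

$$\tau_n^{-1}(R_n-\Lambda h^4)\xrightarrow dc_0^2(\Xi+\Xi').\tag{3.2}$$

*Proof.* Let $\alpha\le3/2$. Then $aL^2=o(b)$, and the right-hand side of (2.16) is $o(b/(nh^3))$. For $\alpha<3/2$ the same is true of (2.8), so the formula for $ER_n$ follows from (2.10).

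For $\alpha=3/2$, consider the part of $S_T$ on which $(h/a)\ln n\le N\le(\ln n)^{-4}$. It has length $2(b-b_1)+o(b)$. By (2.8), the rest of $S_T$ contributes $O(a(L^2+\ln\ln n)/(nh^3))$, which is negligible.

On this part $f$ is asymptotically constant at the scale $1/(nf(x))$. Multiplied by $nf(x)$, the distances from $x$ to the nearest observations on the left and on the right therefore converge, uniformly in $x$, to independent standard exponential variables. By Lemma 2.1 b), $Nh^2\xi(x)$ converges in distribution to $c_0^2$ times their minimum. By Lemma 2.1 c), its second moment is bounded. Hence $f(x)E\xi(x)\sim c_0^2/(2nh^3)$ uniformly, which gives the second formula.

For $\alpha\le3/2$, the relation $R_n/ER_n\to1$ follows from (2.20).

Let $\alpha>3/2$. By (2.10), $ER(G)=\Lambda h^4(1+o(1))+o(\tau_n)$. By (2.8), $ER(S_T)\le\tau_n(Ce^{-(2\alpha-3)T}+o(1))$. By Lemma 2.4, $ER(O_T)\sim2c_0^2\tau_nE\Xi_T$. Letting $T\to\infty$ gives the third formula.

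Finally, if $h^4=O(\tau_n)$, then $h^2n^{-1/2}=O(\sqrt{\tau_n/n})=o(\tau_n)$. So (3.2) follows from (2.21), and on our probability space it holds in probability. □

**4. Normal kernel.** Here $\alpha=2$, $c_0=\mu=1$ and $\tau_n=a^2/(nh^4)$. The points of $\Pi$ are $-\ln\Gamma_j$, where $\Gamma_j$ are the partial sums of independent standard exponential variables. Integrating (2.1) over each gap, we obtain

$$\Xi=2\Gamma_1+2\sum_{j=1}^\infty\Big(\Gamma_{j+1}-\Gamma_j-\sqrt{\Gamma_j\Gamma_{j+1}}\,\ln\frac{\Gamma_{j+1}}{\Gamma_j}\Big).$$

By (3.1), $E\Xi=\pi^2/4$. The first term corresponds to the half-line beyond the extreme observation and carries the fraction $8/\pi^2$ of this mean.

Under 1° and 3°, Theorem 3.1 gives

$$ER_n\sim\Lambda h^4+\frac{\pi^2a^2}{2nh^4}.$$

The best bandwidth in the range 3° is therefore of order $h_0=(a^2/n)^{1/8}$, and the mean regret there is equivalent to $\pi a\sqrt{2\Lambda/n}$. For $h=n^{-\delta}$, the limit in Theorem 2.1 is non-normal if $1/12<\delta<1$ and normal if $0<\delta<1/12$.

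The next theorem shows that no other bandwidth, random or not, improves the order. We write $R_n(h)$ to show the dependence on $h$.

**Theorem 4.1.** *Let condition* 1° *hold and let $K$ be the standard normal density. Then*

$$\frac{\sqrt n}a\,\inf_{h>0}R_n(h)\xrightarrow d2\sqrt{\Lambda(\Xi+\Xi')}.$$

*In particular, for every bounded signal*
$$\sqrt{n\ln n}\,\inf_{h>0}R_n(h)\xrightarrow d\sqrt{2\Lambda(\Xi+\Xi')}.$$

*Proof.* We work on the probability space of Lemma 2.4. Note that $h_0^4=a/\sqrt n$. By (3.2), for each fixed $\theta>0$,

$$h_0^{-4}R_n(\theta h_0)\xrightarrow P\Lambda\theta^4+\theta^{-4}(\Xi+\Xi').$$

Minimizing over increasingly fine and wide finite grids of values of $\theta$ gives the upper bound.

For the lower bound, fix large $M$ and $T$. Put
$$J=[-M,M],\qquad\Lambda_M=\int_J\beta^2f>0,\qquad h_1=n^{-2/15},\qquad h_2=n^{-1/10}.$$
Let $\bar f_h=Ef_n$, $\bar g_h=\bar f_h'/\bar f_h$ and $e_h=f_n-\bar f_h$.

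Increasing $h$ convolves $e_h$ with a normal density, so $\|e_h\|^2+\|e_h'\|^2$ does not increase with $h$. At $h=h_1$ its mean is $O(n^{-1}h_1^{-3})=o(h_1^4)$. This quantity also bounds $\sup e_h^2$. Since $g_n-\bar g_h=(e_h'-\bar g_he_h)/(\bar f_h+e_h)$, for every fixed $h_3>0$ we get

$$\sup_{h_1\le h\le h_3}\int_J(g_n-\bar g_h)^2f\,dx=o_P(h_1^4).$$

The function $h\mapsto\int_J(\bar g_h-g)^2f\,dx$ is continuous and is equivalent to $\Lambda_Mh^4$ as $h\to0$. It is positive for $h>0$. Otherwise analyticity would give $\bar f_h=f$, which is impossible because the variances differ. Consequently

$$R(J)=(1+o_P(1))\int_J(\bar g_h-g)^2f\,dx\quad\text{uniformly in }h_1\le h\le h_3.\tag{4.1}$$

The weights $w_i$ decrease as $|x-X_i|$ grows, so $|g_n(x)|\le h^{-2}n^{-1}\sum|x-X_i|$. We can therefore choose $h_3$ so that, with probability tending to one, $R(J)\ge\frac14\int_Jg^2f$ for all $h\ge h_3$. With (4.1), this shows that $h_0^{-4}\inf_{h\ge h_2}R_n(h)\to\infty$ in probability.

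By (2.17), the same is true of $h_0^{-4}\inf_{h\le h_1}R_n(h)$, since $a^2/(nh_1^4h_0^4)\to\infty$.

For $h_1\le h\le h_2$, (4.1) and (2.17) give, uniformly,

$$R_n(h)\ge(1-o_P(1))\Big[\Lambda_Mh^4+\frac{a^2}{nh^4}(\Xi_T+\Xi_T')\Big]\ge(2-o_P(1))\,h_0^4\sqrt{\Lambda_M(\Xi_T+\Xi_T')}.$$

It remains to let $M$ and $T$ tend to infinity. For a bounded signal $a=(2\ln n)^{-1/2}$. □

**5. Logistic kernel.** Let $K(u)=e^{-u}(1+e^{-u})^{-2}$. Then $\psi(u)=\tanh(u/2)$, $\alpha=1$, $\mu=\pi^2/3$ and $\|K'\|^2=1/30$. Theorems 2.1 and 3.1 give the following result.

**Corollary.** *Let conditions* 1° *and* 3° *hold and let $K$ be the logistic density. Then*

$$ER_n\sim\Lambda h^4+\frac{b_1}{15nh^3},\qquad \frac{R_n}{ER_n}\xrightarrow P1.$$

*If, in addition, $nh^9=o(b)$, then $\sigma_n^{-1}(R_n-ER_n)\xrightarrow dN(0,1)$.*

The choice $h\asymp(b/n)^{1/7}$ satisfies these conditions and gives a regret of order $(b/n)^{4/7}$. For a bounded signal this is $n^{-4/7}(\ln n)^{2/7}$. It is smaller by a power of $n$ than the regret of the normal kernel at any bandwidth.

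*Remark.* Positivity of the kernel cannot simply be dropped. If $K$ is continuously differentiable and $f_n$ has a zero, then $\ln|f_n|$ tends to $-\infty$ at an endpoint of a component of $\{f_n\ne0\}$. Its derivative $g_n$ is not integrable there, so $R_n=\infty$. This happens for every sample when $K$ has compact support, although Theorem 8.2 of [4] admits such kernels.

**References**

1. H. Robbins, An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**(1956), 157–163.
2. B. Efron, Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.* **106**(2011), 1602–1614.
3. E. A. Nadaraya, On nonparametric estimators of probability density and regression. (Russian) *Teor. Veroyatnost. i Primenen.* **10**(1965), 199–203.
4. R. Absava and E. Nadaraya, On the limit distribution of square deviation of a wide class of estimators of functional characteristics of the observation distribution law. *Proc. A. Razmadze Math. Inst.* **127**(2001).
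5. P. Bickel and M. Rosenblatt, On some global measures of the deviations of density function estimates. *Ann. Statist.* **1**(1973), 1071–1095.
6. P. Hall, Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14**(1984), 1–16.
7. C.-H. Zhang, Empirical Bayes and compound estimation of normal means. *Statist. Sinica* **7**(1997), 181–193.
8. L. D. Brown and E. Greenshtein, Nonparametric empirical Bayes and compound decision approaches to estimation of a high-dimensional vector of normal means. *Ann. Statist.* **37**(2009), 1685–1704.
9. A. Wibisono, Y. Wu, and K. Y. Yang, Optimal score estimation via empirical Bayes smoothing. *Proc. 37th Conference on Learning Theory*, 2024.
10. W. Jiang and C.-H. Zhang, General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37**(2009), 1647–1684.
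11. Y. Polyanskiy and Y. Wu, Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943, 2021.
12. J. Chen and Y. Wu, Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070, 2026.
13. P. Hall, On Kullback–Leibler loss and density estimation. *Ann. Statist.* **15**(1987), 1491–1519.
14. M. Broniatowski, P. Deheuvels, and L. Devroye, On the relationship between stability of extreme order statistics and convergence of the maximum likelihood kernel density estimate. *Ann. Statist.* **17**(1989), 1070–1086.
15. S. Boucheron, G. Lugosi, and P. Massart, Concentration inequalities. *Oxford University Press, Oxford,* 2013.
16. P. de Jong, A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* **75**(1987), 261–277.
17. S. I. Resnick, Extreme values, regular variation, and point processes. *Springer, New York,* 1987.
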